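# Cross-Platform Verification of Wigner-Positive States Requires Superpolynomially Many Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure bosonic states with a nonnegative Wigner function are Gaussian, so at bounded energy two laboratories can compare them with polynomially many copies. We show that this efficiency is lost at an exponentially small impurity. We construct $m$-mode states with strictly positive Wigner functions, $O(\log m)$ photons on average, and purity at least $1-e^{-2m}$. Estimating their inner products to additive error $1/4$ requires $m^{\Omega(\log m)}$ copies under arbitrary local operations and classical communication. The same bound holds for tomography. We match the exponent, up to a constant factor and at fixed accuracy, in two regimes. The first has fixed energy per mode and impurity at most $e^{-\kappa m}$, with $\kappa$ between a large constant and a small power of $m$. There the copy complexity is $m^{\Theta(\log m/\log\kappa)}$, and independent heterodyne measurements attain it. The second has no purity promise and a mean total photon number $\bar n$ between a large constant and $\log m$. There the complexity is $m^{\Theta(\bar n)}$, as it is without Wigner positivity.

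## I. Introduction

Two quantum processors can be checked against each other by estimating the inner product of their output states [1]. When the laboratories exchange only classical messages, the task is distributed inner product estimation (DIPE), and its cost grows as the square root of the dimension [2]. Wang [3] gave three protocols for its continuous-variable version (CV-DIPE) under an energy constraint. The first of them integrates the product of two Wigner functions. All three copy bounds grow at least exponentially with the number of modes. So do the bounds obtained from characteristic functions [4,5] and from a total photon cutoff [6]. Scalable verification therefore calls for a further promise on the states.

The phase space formulation suggests one, namely that the Wigner functions are nonnegative. Negativity is necessary for computational advantage in the simulation framework of Refs. [7,8], and it governs fidelity estimation by displaced parity [9]. For qubits, DIPE is efficient on states with little magic and entanglement [10]. By Hudson's theorem [11], pure Wigner-positive states are Gaussian, and Gaussian states admit efficient tomography [12]. Mixed Wigner-positive states need not be mixtures of Gaussian states, and their structure is only partly understood [13]. They have been used to limit the power of Gaussian measurements [14]. To our knowledge, no superpolynomial copy lower bound was known for comparing them with unrestricted local measurements, or for learning nearly pure ones.

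**Contributions.** We prove that CV-DIPE at constant accuracy needs $m^{\Omega(\log m)}$ copies on Wigner-positive states that are exponentially close to pure (Thm. 4). The main tool is a positivity criterion: a state whose Bargmann function has a slowly varying logarithm on a large ball becomes Wigner-positive after an exponentially weak admixture of thermal light (Prop. 1). With many modes, this leaves room for a random polynomial of degree proportional to $\log m$. Conversely, at fixed energy per mode and impurity $e^{-\kappa m}$ with $\kappa$ large, logarithmic degree always suffices. This gives a heterodyne protocol that matches the lower bound up to a constant in the exponent (Thm. 5).

**Organization.** Sec. II defines the task. Sec. III develops the lower bound, and Sec. IV the heterodyne protocol. Sec. V compares the resulting complexities. Sec. VI concludes. Proofs are in the Appendix.

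## II. CV-DIPE for Wigner-Positive States

### A. The task and the state class

We use the conventions of Ref. [3]. Let $\hat\nu=\sum_{j=1}^m a_j^\dagger a_j$ and $\Pi=(-1)^{\hat\nu}$, and let $D(\alpha)$ be the displacement by $\alpha\in\mathbb C^m$. The Wigner function of a state $\tau$ is

$$W_\tau(\alpha)=(2/\pi)^m\operatorname{Tr}[\tau D(\alpha)\Pi D(\alpha)^\dagger].$$

The energy-constrained class $\mathcal C_{m,E}$ consists of the states with $\operatorname{Tr}(\hat\nu\tau)+m/2\le mE$. For $\kappa\ge0$, define

$$\mathcal W_{m,E,\kappa}:=\{\tau\in\mathcal C_{m,E}:\ W_\tau\ge0\text{ everywhere},\ \ 1-\operatorname{Tr}\tau^2\le e^{-\kappa m}\}.$$

These classes shrink as $\kappa$ grows. At $\kappa=0$ there is no purity promise, and only pure Gaussian states belong to all of them.

Alice holds $\rho^{\otimes N}$ and Bob holds $\sigma^{\otimes N}$, with $\rho,\sigma$ in a known class $\mathcal C$. They may use any local operations and classical communication (LOCC). This includes collective local measurements, shared randomness, and any number of rounds. Let $N^*(\mathcal C,\varepsilon)$ be the least $N$ for which they can estimate $\operatorname{Tr}(\rho\sigma)$ to additive error $\varepsilon$, with failure probability at most $1/3$ on every pair.

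Logarithms are natural. For $z,w\in\mathbb C^m$, we write $z\cdot w=\sum_jz_jw_j$, and $|z|$ is the Euclidean norm. The centered closed ball of radius $r$ is $B_r$.

### B. Bargmann functions

The Bargmann function of a vector $\Psi$ is the entire function $F(z)=\langle0|e^{z\cdot a}|\Psi\rangle$, so that $|\Psi\rangle=F(a^\dagger)|0\rangle$. Throughout, $u\in\mathbb C^m$ is a standard complex Gaussian vector, with density $\pi^{-m}e^{-|u|^2}$. Inner products take the form $\langle\Psi|\Psi'\rangle=\mathbb E[\overline{F(u)}F'(u)]$, and we write $\|F\|=\|\Psi\|$.

Normal ordering gives

$$D(\alpha)\Pi D(\alpha)^\dagger=D(2\alpha)\Pi=e^{-2|\alpha|^2}e^{2\alpha\cdot a^\dagger}\,\Pi\, e^{2\bar\alpha\cdot a}.$$

The operator $e^{2\bar\alpha\cdot a}$ translates Bargmann functions, and $\Pi$ reflects them. For a polynomial $F$ and $\psi=\Psi/\|\Psi\|$, it follows that

$$W_\psi(\alpha)=\Big(\frac2\pi\Big)^m\frac{e^{-2|\alpha|^2}}{\|F\|^2}\,I(2\bar\alpha),\qquad I(z):=\mathbb E\big[F(z+u)\overline{F(z-u)}\big].\tag{1}$$

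## III. Lower Bound for CV-DIPE via Random Polynomial States

The hard instances of Ref. [2] superpose a fixed vector with a random one. Their direct bosonic analogue superposes the vacuum with a random $n$-photon state, and has no reason to be Wigner-positive. We instead exponentiate the operator that creates the $n$ photons. We must then prove positivity despite the oscillating integrand in Eq. (1). We must also show that the added photons do not help the laboratories.

### A. Certified Wigner positivity

Let $\tau_{\rm th}$ be the thermal state with half a photon per mode. Its Wigner function is $\pi^{-m}e^{-|\alpha|^2}$.

**Proposition 1.** *There is a universal constant $C_0\ge4$ with the following property. Let $G\ge1$ and $r\ge C_0\max\{\sqrt m,G^4\}$. Let $F$ be a polynomial on $\mathbb C^m$ of degree at most $r^2/100$. Suppose that $F=e^f$ on $B_{4r}$, where $f$ is holomorphic, $f(0)=0$, and $|\nabla f|\le G$. Let $\psi$ be the normalization of $F(a^\dagger)|0\rangle$. Then*

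$$\rho=(1-\eta)|\psi\rangle\langle\psi|+\eta\,\tau_{\rm th},\qquad\eta=e^{-r^2/8},\tag{2}$$

*has a strictly positive Wigner function.*

The proof is in Appx. A. It splits the average in Eq. (1) into $O(G^2)$ small Gaussian steps. No cancellation occurs within one step. Holomorphy and the size of the ball keep the accumulated correction almost constant, so the argument can be repeated.

### B. The hard ensemble

Fix a degree $n$, and set $b=\lfloor m/n\rfloor$, $d=b^n$, and $K=\lceil m^{2/3}\rceil$. Choose $n$ disjoint groups of $b$ modes, with variables $z^{(1)},\dots,z^{(n)}\in\mathbb C^b$. Let $g\in(\mathbb C^b)^{\otimes n}$ have independent standard complex Gaussian entries, and define

$$p_g(z)=\frac1{\sqrt d}\sum_{j_1,\dots,j_n}g_{j_1\dots j_n}z^{(1)}_{j_1}\cdots z^{(n)}_{j_n},\qquad F_g=\sum_{k=0}^K\frac{p_g^k}{k!}.\tag{3}$$

Let $\Psi_g=F_g(a^\dagger)|0\rangle$ and $\psi_g=\Psi_g/\|\Psi_g\|$. Let $\rho_g$ be given by Eq. (2) with $\psi=\psi_g$ and $r=C_0\sqrt{\kappa m}$.

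**Proposition 2.** *There are universal constants $c,C,m_0>0$ such that the following holds whenever*

$$m\ge m_0,\qquad\kappa\ge2,\qquad1\le n\le\frac{c\log m}{\log\kappa},\qquad E\ge\frac12+\frac{Cn}m.\tag{4}$$

*With probability at least $0.98$, the state $\rho_g$ belongs to $\mathcal W_{m,E,\kappa}$ and has a strictly positive Wigner function. For independent $g,g'$, with probability at least $0.95$, both states have these properties and $\operatorname{Tr}(\rho_g\rho_{g'})\le0.3$.*

The proof is in Appx. B. The limit on $n$ arises because $p_g$ grows by a factor $\kappa^{\Theta(n)}$ between radius $\sqrt m$ and radius $r$. Prop. 1 tolerates growth by a small power of $m$.

### C. Copy lower bound

The accepting operator $M$ of an LOCC test satisfies $0\le M\le\mathbb 1$ and $0\le M^{T_B}\le\mathbb 1$, where $T_B$ transposes Bob's system. This relaxation is familiar from data hiding [15]. Combining it with the Gaussian covariance identity [16] gives the following bound.

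**Proposition 3.** *Let $x\mapsto v(x)$ be a smooth map from $\mathbb R^k$ to unit vectors of a finite-dimensional space, with polynomially bounded first derivatives. Set $P_x=|v(x)\rangle\langle v(x)|$ and*

$$\Gamma_{ij}(x)=\langle\partial_iv|(\mathbb 1-P_x)|\partial_jv\rangle.$$

*Let $x,x'$ be independent standard Gaussian vectors. If $\|M\|_\infty\le1$ and $\|M^{T_B}\|_\infty\le1$, then*

$$\Big|\mathbb E\operatorname{Tr}\big[M\big(P_x^{\otimes N}\otimes P_x^{\otimes N}-P_x^{\otimes N}\otimes P_{x'}^{\otimes N}\big)\big]\Big|\le4N\,\mathbb E\|\Gamma(x)\|_2,$$

*where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.*

For the ensemble of Eq. (3), $\mathbb E\|\Gamma\|_2=O(n!/\sqrt d)$. This yields our main result. Both statements are proved in Appx. C.

**Theorem 4.** *There is a universal constant $c'>0$ such that, under the conditions (4),*

$$N^*(\mathcal W_{m,E,\kappa},1/4)\ge c'\Big(\frac m{2n^3}\Big)^{n/2}.$$

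*In particular, $m^{\Omega(\log m)}$ copies are necessary for Wigner-positive states with mean total photon number $O(\log m)$ and purity at least $1-e^{-2m}$.*

**Tomography.** Suppose that an algorithm learns every state of the class to trace distance $1/8$ with probability $5/6$. Running it in both laboratories solves CV-DIPE with error $1/4$. The bound of Thm. 4 therefore applies to such an algorithm, even if it measures all copies collectively.

**Pure states.** Whenever $W_{\rho_g}\ge0$, Eq. (2) gives $\int|W_{\psi_g}|\le(1+\eta)/(1-\eta)$. The proof of Thm. 4 works directly with the vectors $\psi_g$. Hence the $m^{\Omega(\log m)}$ bound also holds for pure states with $O(\log m)$ photons on average and $\int|W_\psi|\le1+e^{-2m}$.

## IV. CV-DIPE via Independent Heterodyne Measurements

Hudson's argument [11] starts from the absence of zeros of the Bargmann function. For $\rho\in\mathcal W_{m,E,\kappa}$ with large $\kappa$, a local version survives. The Bargmann function of the leading eigenvector has no zeros in a ball of radius proportional to $\sqrt{\kappa m}$. Its logarithm is then close to a polynomial of degree $O(\log m/\log\kappa)$ on the smaller ball that contains most heterodyne outcomes.

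Set $r_0=\sqrt{512\,mE}/\varepsilon$. Let $\mathsf P_\tau$ be the heterodyne distribution of $\tau$, with all outcomes outside $B_{2r_0}$ merged into one symbol. Appx. D constructs a finite set $\mathcal N\subset\mathcal W_{m,E,\kappa}$ whose distributions approximate those of the whole class.

> **Algorithm 1.** CV-DIPE via independent heterodyne measurements
>
> **Require:** $N$ copies each of $\rho,\sigma\in\mathcal W_{m,E,\kappa}$, and the set $\mathcal N$.
>
> 1. Each party applies heterodyne detection to every mode of every copy, and merges the outcomes outside $B_{2r_0}$.
> 2. Alice selects $\hat\rho\in\mathcal N$ by minimum distance estimation [17] among the distributions $\{\mathsf P_\tau:\tau\in\mathcal N\}$. Bob selects $\hat\sigma$ in the same way.
> 3. **Return** $\operatorname{Tr}(\hat\rho\hat\sigma)$.

**Theorem 5.** *Fix $E\ge1/2$ and $\varepsilon\in(0,1)$. There are constants $\kappa_0,C_1$, depending only on $E$ and $\varepsilon$, with the following property. If $\kappa_0\le\kappa\le m$, $\delta\in(0,1)$, and*

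$$N\ge m^{C_1\log m/\log\kappa}\,\log\frac2\delta,$$

*then for all $\rho,\sigma\in\mathcal W_{m,E,\kappa}$ the output of Alg. 1 is within $\varepsilon$ of $\operatorname{Tr}(\rho\sigma)$, except with probability $\delta$.*

The proof is in Appx. D. The protocol needs no shared randomness, quantum memory, or non-Gaussian operation. The theorem bounds the number of copies only, and makes no claim about classical processing time.

## V. Comparison of State Classes

The bounds agree, up to a constant in the exponent, in two regimes.

**Corollary 6.** *Fix $\varepsilon\in(0,1/4]$, let $c,C$ be as in Eq. (4), and let $m\to\infty$.*

1. *For fixed $E>1/2$ and $\kappa_0\le\kappa\le m^c$,*
$$\log N^*(\mathcal W_{m,E,\kappa},\varepsilon)=\Theta\big(\log^2m/\log\kappa\big).$$
2. *For $E=1/2+\bar n/m$ with $C\le\bar n\le\log m$, and for $0\le\kappa\le2$, both $\log N^*(\mathcal W_{m,E,\kappa},\varepsilon)$ and $\log N^*(\mathcal C_{m,E},\varepsilon)$ are $\Theta(\bar n\log m)$.*

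The proof is in Appx. E.

| Energy promise | Impurity promise | Copies per party |
|---|---|---|
| Fixed $E>1/2$ | $\exp(-m^{1+\gamma})$, fixed $\gamma>0$ | $m^{O(1)}$ |
| Fixed $E>1/2$ | $e^{-\kappa m}$, $\kappa_0\le\kappa\le m^c$ | $m^{\Theta(\log m/\log\kappa)}$ |
| Fixed $E>1/2$ | none | between $m^{\Omega(\log m)}$ and $2^{O(m)}$ |
| $\bar n$ photons, $C\le\bar n\le\log m$ | none | $m^{\Theta(\bar n)}$ |

**Table I. Copy complexity of CV-DIPE for Wigner-positive states** at fixed $\varepsilon\le1/4$.

**Polynomial complexity needs superexponentially small impurity.** Fix $E>1/2$ and $\varepsilon\le1/4$. By Thms. 4 and 5 and the nesting of the classes, $N^*(\mathcal W_{m,E,\kappa},\varepsilon)$ is polynomial in $m$ if and only if $\kappa\ge m^{\Omega(1)}$.

**Odd-dimensional qudits behave differently.** Consider $m$ qudits of fixed odd prime dimension. A state $\rho$ with a nonnegative discrete Wigner function is a convex combination of $2^{O(m)}$ known observables of norm one [18]. By shadow tomography [19], Bob can use $\operatorname{poly}(m,1/\varepsilon)$ copies to find a state $\hat\sigma$ that agrees with $\sigma$ on all of them within $\varepsilon/2$. Then $|\operatorname{Tr}[\rho(\sigma-\hat\sigma)]|\le\varepsilon/2$, and Alice measures the observable $\hat\sigma$. For bosons, the corresponding expansion in displaced parities has total weight $2^m$. Thm. 4 shows that no other method restores a polynomial bound.

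## VI. Conclusions

Wigner positivity does not make cross-platform verification scalable, even for states with few photons and exponentially small impurity. At fixed energy per mode and impurity $e^{-\kappa m}$ with a large constant $\kappa$, the cost is $m^{\Theta(\log m)}$, and heterodyne detection attains it.

We do not have a matching upper bound at fixed energy per mode when the impurity is larger. Whether all Wigner-positive states of bounded energy per mode can be compared with quasipolynomially many copies remains open. Our bounds are asymptotic, and the constants have not been optimized. The hard states also have quasipolynomially many parameters, so the lower bound does not apply under a promise of efficient preparation.

## Appendix A: Proof of Prop. 1

We use standard concentration bounds [20]. Let $u$ be a standard complex Gaussian vector, possibly conditioned on a convex set with nonempty interior. If $Y(u)$ is real and $L$-Lipschitz, then for $\lambda\in\mathbb R$ and $t\ge0$,

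$$\operatorname{Var}Y\le\frac{L^2}2,\qquad\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2L^2/4},\qquad\mathbb P(Y-\mathbb EY>t)\le e^{-t^2/L^2}.\tag{A1}$$

We also use the maximum principle on complex lines. It shows that a holomorphic polynomial $Z$ of degree at most $q$ satisfies

$$|Z(X)|\le\max\{1,|X|/R\}^q\sup_{B_R}|Z|.\tag{A2}$$

**A flow in doubled variables.** Write $X=(z,w)\in\mathbb C^{2m}$, $F^*(w)=\overline{F(\bar w)}$, and $\xi(u)=(u,-\bar u)$. Define

$$Z_0(X)=F(z)F^*(w),\qquad Z_s(X)=\mathbb E\,Z_0\big(X+\sqrt s\,\xi(u)\big).$$

Each $Z_s$ is a holomorphic polynomial of degree at most $r^2/50$. Moreover,

$$Z_{s+h}(X)=\mathbb E\,Z_s\big(X+\sqrt h\,\xi(u)\big),\qquad I(z)=Z_1(z,\bar z).$$

On $B_{4r}$ we have $Z_0=e^{V_0}$, where $V_0(X)=f(z)+f^*(w)$. The function $V_0$ is $\sqrt2G$-Lipschitz and vanishes at the origin.

Take $C_0=2001^2$, and set

$$T=\lceil2000G^2\rceil,\qquad\omega=r/T,\qquad R_k=4r-2k\omega\quad(0\le k\le T).$$

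Then $T^2\le r$, $R_T=2r$, and $r/(17T)\ge15G$. Fix any $h\in(0,1/T]$. We prove by induction on $k\le T$ that

$$Z_{kh}=e^{V_0+U_k}\ \text{ on }B_{R_k},\qquad U_k\text{ holomorphic},\qquad|U_k|\le k.\tag{A3}$$

The case $k=0$ holds with $U_0=0$.

Assume (A3) for some $k<T$, and put $V=V_0+U_k$. On $B_{R_k}$ we have $|V|\le4\sqrt2Gr+T\le7Gr$. Cauchy's estimate gives $|\nabla U_k|\le T/\omega\le1$ on $B_{R_k-\omega}$. Thus $V$ is $3G$-Lipschitz on this smaller ball.

**The step stays in the ball.** Fix $X\in B_{R_{k+1}}$ and define

$$\ell(u)=\max_\theta\big|X+\sqrt h\,\xi(e^{i\theta}u)\big|.$$

This function is convex, $\sqrt{2h}$-Lipschitz, and invariant under $u\mapsto e^{i\theta}u$. Expanding the square gives

$$\ell(u)^2=|X|^2+2\sqrt h\,|(\bar z-w)\cdot u|+2h|u|^2.$$

Since $\mathbb E|(\bar z-w)\cdot u|\le\sqrt2|X|$, we obtain

$$\mathbb E\ell\le R_{k+1}+\sqrt{2h}+\frac{hm}{R_{k+1}}\le R_{k+1}+\frac\omega2.$$

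Let $A=\{u:\ell(u)\le R_k-\omega\}$. This set is convex and phase invariant, and $R_k-\omega=R_{k+1}+\omega$. By (A1),

$$\mathbb P(A^c)\le e^{-r^2/(8T)}.\tag{A4}$$

**The contribution from $A$.** On $A$, the function $Y(u)=V(X+\sqrt h\,\xi(u))$ is Lipschitz with constant at most $3G\sqrt{2/T}\le0.1$. Write $\mathbb E_A$ for expectation conditioned on $A$, and set $y=\mathbb E_AY$.

Use $|e^\zeta-1|\le|\zeta|\max\{1,e^{\operatorname{Re}\zeta}\}$, Cauchy–Schwarz, and (A1) for the real and imaginary parts of $Y$. These give

$$\big|\mathbb E_Ae^{Y-y}-1\big|\le0.1\sqrt{1+e^{0.01}}\le0.15.\tag{A5}$$

For $u\in A$, the mean value property shows that the average of $f(z+\sqrt he^{i\theta}u)$ over $\theta$ is $f(z)$. Likewise, the average of $f^*(w-\sqrt he^{-i\theta}\bar u)$ is $f^*(w)$. Since $A$ is phase invariant,

$$y=V_0(X)+\mathbb E_AU_k\big(X+\sqrt h\,\xi(u)\big),\qquad\text{so}\qquad|y-V_0(X)|\le k.\tag{A6}$$

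**The contribution from $A^c$.** By (A2) and $\mathbb E\ell\le R_k$,

$$\big|Z_{kh}(X+\sqrt h\,\xi)\big|^2\le e^{14Gr}\max\{1,\ell/R_k\}^{r^2/25}\le e^{14Gr}\big(1+e^{r(\ell-\mathbb E\ell)/50}\big).$$

By (A1), the expectation of the right side is at most $2\exp[14Gr+r^2/(5000T)]$. Cauchy–Schwarz and (A4) now give

$$\mathbb E\big[|Z_{kh}(X+\sqrt h\,\xi)|\,\mathbb 1_{A^c}\big]\le\sqrt2\,e^{7Gr-r^2/(17T)}\le\sqrt2\,e^{-8Gr}.\tag{A7}$$

**Closing the induction.** Since $|e^y|\ge e^{-7Gr}$, Eqs. (A4), (A5), and (A7) imply

$$Z_{(k+1)h}(X)=e^y(1+\zeta),\qquad|\zeta|\le1/2.$$

Set $U_{k+1}(X)=y-V_0(X)+\log(1+\zeta)$, using the principal logarithm. By (A6), $|U_{k+1}|\le k+1$. The boundary of $A$ has measure zero, so dominated convergence shows that $y$ is continuous in $X$. Thus $U_{k+1}$ is a continuous logarithm of the holomorphic function $Z_{(k+1)h}e^{-V_0}$, and is itself holomorphic. This proves (A3).

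**Positivity.** Take $k=T$ and let $h$ vary. Then $Z_s$ has no zeros on $B_{2r}$ for any $s\in[0,1]$. For $|z|\le r$, the number $Z_s(z,\bar z)$ is real by the symmetry $u\mapsto-u$. It is continuous in $s$ and equals $|F(z)|^2>0$ at $s=0$. Hence $I(z)>0$, and Eq. (1) gives $W_\psi(\alpha)>0$ for $|\alpha|\le r/2$.

For $|z|\ge r$, Eqs. (A2) and (A3) give

$$|I(z)|\le e^{7Gr}(|z|/r)^{r^2/50}\le e^{|z|^2/50}.$$

Also $\|F\|\ge|F(0)|=1$. For $|\alpha|\ge r/2$, it follows that

$$\frac{|W_\psi(\alpha)|}{W_{\tau_{\rm th}}(\alpha)}\le2^me^{-0.92|\alpha|^2}\le2^me^{-0.23r^2}<\eta.$$

Therefore $W_\rho>0$ everywhere. ∎

## Appendix B: Proof of Prop. 2

Since $\kappa\ge2$, we can choose a universal $c\le1/2$ such that Eq. (4) implies

$$n\le\log m,\qquad(50C_0^2\kappa)^{n/2}\le m^{1/20}.$$

All estimates below hold for $m\ge m_0$, uniformly in $n$ and $\kappa$. In particular, $nb\ge m/2$ and $d\ge b\to\infty$.

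**Positivity and purity.** Let $\|g\|_{\rm inj}$ be the largest modulus of the multilinear form $g$ on $n$ unit vectors. We bound it by the usual net argument.

The unit sphere of $\mathbb C^b$ has a $1/(2n)$-net with at most $(5n)^{2b}$ points. Replacing the arguments one at a time shows that $\|g\|_{\rm inj}$ is at most twice the maximum over tuples of net points. There are at most $(5n)^{2m}$ tuples. At each one, the form is a standard complex Gaussian, so its modulus exceeds $t$ with probability $e^{-t^2}$. Hence

$$\|g\|_{\rm inj}\le2\sqrt{3m\log(5n)}$$

except with probability $(5n)^{-m}$.

On this event, the arithmetic–geometric mean inequality gives, for $|z|\le5r$,

$$|p_g(z)|\le\|g\|_{\rm inj}\Big(\frac{25r^2}{nb}\Big)^{n/2}\le m^{0.56}.$$

On the same ball,

$$|F_g-e^{p_g}|\le\sum_{k>K}\Big(\frac{e\,m^{0.56}}K\Big)^k\le e^{-K}\le\tfrac12|e^{p_g}|.$$

Thus $F_g=e^f$ on $B_{5r}$, with $f$ holomorphic, $f(0)=0$, and $|f|\le2m^{0.56}$. Cauchy's estimate gives $|\nabla f|\le2m^{0.56}/r\le m^{0.06}$ on $B_{4r}$.

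Take $G=m^{0.06}$. Then $G^4\le\sqrt m$, and $\deg F_g\le nK\le r^2/100$. Prop. 1 gives $W_{\rho_g}>0$. Furthermore,

$$1-\operatorname{Tr}\rho_g^2\le2\eta\le2e^{-2\kappa m}\le e^{-\kappa m}.$$

**Energy.** The terms of $F_g$ have different photon numbers, so they are orthogonal. Put $w_k=\|p_g^k\|^2/k!^2$. For fixed $u$, the value $p_g(u)$ is a complex Gaussian with variance $\prod_i(|u^{(i)}|^2/b)$. Averaging over $g$ and then over $u$ gives, for $k\le K$,

$$\mathbb Ew_k=\frac1{k!}\prod_{j=0}^{k-1}\Big(1+\frac jb\Big)^n\le\frac{e^{nk^2/(2b)}}{k!}\le\frac{2^k}{k!}.\tag{B1}$$

The last step uses $nK/b\to0$.

Since $\|\Psi_g\|\ge1$, the mean photon number of $\psi_g$ is at most $n\sum_kkw_k$. The expectation of this quantity is at most $2e^2n<15n$. By Markov's inequality, it is at most $1500n$ with probability at least $0.99$. The thermal component adds at most $\eta m/2\le1$ photon. The first claim follows with $C=1501$.

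**Independent pairs.** Chebyshev's inequality gives $w_1=|g|^2/d\ge0.9$ except with probability $O(1/d)$. In that case $\|\Psi_g\|^2\ge1.9$.

The law of $g$ is invariant under $U(b)^n$. The sector with $k$ photons in each group carries the irreducible representation $(\operatorname{Sym}^k\mathbb C^b)^{\otimes n}$. These representations are inequivalent for different $k$, and have dimension at least $d$ for $k\ge1$. By Schur's lemma, $\mathbb E|\Psi_g\rangle\langle\Psi_g|$ is block diagonal and is a multiple of the identity on each sector. Therefore

$$\mathbb E\big|\langle\Psi_g|\Psi_{g'}\rangle-1\big|^2\le\frac1d\sum_{k=1}^K(\mathbb Ew_k)^2\le\frac{e^4}d.$$

Except with probability $O(1/d)$, we thus have

$$\operatorname{Tr}(\rho_g\rho_{g'})\le(1.01/1.9)^2+2\eta\le0.3.$$

A union bound proves the second claim. ∎

## Appendix C: The LOCC Lower Bound

### 1. Proof of Prop. 3

First take $N=1$, and let $x_t=tx+\sqrt{1-t^2}\,x'$. The Gaussian covariance identity [16] states that

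$$\mathbb E[\phi(x)\chi(x)]-\mathbb E\phi(x)\,\mathbb E\chi(x)=\int_0^1\sum_i\mathbb E[\partial_i\phi(x)\,\partial_i\chi(x_t)]\,dt$$

for smooth functions whose values and gradients are square integrable. Apply it to the matrix entries of $P_x$. The difference in Prop. 3 becomes

$$\int_0^1\mathbb E\operatorname{Tr}\Big[M\sum_i(\partial_iP)_x\otimes(\partial_iP)_{x_t}\Big]dt.$$

Put $v_i=(\mathbb 1-P_x)\partial_iv$, so that $\partial_iP=|v_i\rangle\langle v|+|v\rangle\langle v_i|$. Use a tilde for quantities evaluated at $x_t$. The sum over $i$ consists of the two operators

$$\sum_i|v_i\rangle\langle v|\otimes|\tilde v_i\rangle\langle\tilde v|,\qquad\sum_i|v_i\rangle\langle v|\otimes|\tilde v\rangle\langle\tilde v_i|,$$

and their adjoints. The first has rank at most one, and its trace norm is

$$\Big\|\sum_iv_i\otimes\tilde v_i\Big\|=\Big(\sum_{ij}\Gamma_{ij}\tilde\Gamma_{ij}\Big)^{1/2}\le\big(\|\Gamma\|_2\|\tilde\Gamma\|_2\big)^{1/2}.$$

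The partial transpose of the second has the same form as the first, with $\tilde v_i$ and $\tilde v$ complex conjugated. It obeys the same bound.

Use $\|M\|_\infty\le1$ for the first operator and $\|M^{T_B}\|_\infty\le1$ for the second. The integrand is then at most

$$4\,\mathbb E\big(\|\Gamma\|_2\|\tilde\Gamma\|_2\big)^{1/2}\le4\,\mathbb E\|\Gamma\|_2$$

in modulus, because $x_t$ has the same law as $x$.

For general $N$, apply this to $v^{\otimes N}$. Its projected derivative is the sum of $N$ terms, each with $v_i$ in one position. Terms with different positions are orthogonal, so its Gram matrix is $N\Gamma$. ∎

### 2. Proof of Thm. 4

Take $v=\psi_g$, viewed as a function of the $2d$ standard real Gaussians $\sqrt2\operatorname{Re}g$ and $\sqrt2\operatorname{Im}g$. It lies in the finite-dimensional space with at most $nK$ photons. It satisfies the hypotheses of Prop. 3, because $\Psi_g$ is polynomial in $g$ and $\|\Psi_g\|\ge1$.

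**The Gram matrix.** The derivative of $F_g$ along a real unit direction is

$$\frac1{\sqrt{2d}}\,L(z)\sum_{k<K}\frac{p_g^k}{k!},$$

where $L$ is multilinear in the $n$ groups and $\|L\|=1$.

A polynomial $Q$ that is homogeneous of degree $k$ in each group corresponds to a tensor $S\in(\operatorname{Sym}^k\mathbb C^b)^{\otimes n}$, with $\|Q\|^2=k!^n|S|^2$. The tensor of $LQ$ is the symmetrization of $L\otimes S$ within each group. Symmetrization is an orthogonal projection, so

$$\|LQ\|^2\le(k+1)^n\|Q\|^2.$$

The derivative therefore has squared norm at most $\Lambda/(2d)$, where $\Lambda=\sum_k(k+1)^nw_k$. Dividing by $\|\Psi_g\|$ and projecting cannot increase it. Hence $\operatorname{Re}\Gamma\le\frac\Lambda{2d}\mathbb 1$. Since $0\le\Gamma\le\Gamma+\Gamma^{\mathsf T}=2\operatorname{Re}\Gamma$ and $\Gamma$ has size $2d$, we get $\|\Gamma\|_2\le\Lambda\sqrt{2/d}$.

Now $(k+1)^n\le n!\,e^{k+1}$, so (B1) gives

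$$\mathbb E\|\Gamma\|_2\le\sqrt2\,e^{1+2e}\,\frac{n!}{\sqrt d}.\tag{C1}$$

**Reduction to a test.** Consider a protocol with error $1/4$ that uses $N$ copies. We may assume $N\eta\le1/400$, since otherwise $N\ge e^m/400$ and the theorem holds.

Accept when the estimate is at least $0.65$. By Prop. 2, the average acceptance probability on $(\rho_g,\rho_g)$ is at least $0.98\cdot\frac23$. On $(\rho_g,\rho_{g'})$ it is at most $0.05+\frac13$. Replacing every mixed state by its pure component changes each probability by at most $2N\eta$. The two pure ensembles are thus separated by at least $1/4$.

Prop. 3 and (C1) give $N\ge c'\sqrt d/n!$. Finally, $d\ge(m/2n)^n$ and $n!\le n^n$. The last assertion of the theorem is the case $\kappa=2$ and $n=\lfloor c\log m/\log2\rfloor$. ∎

## Appendix D: Proof of Thm. 5

In this appendix, set $r^2=\kappa m/40$ and $\eta=e^{-\kappa m}=e^{-40r^2}$. Choose $\kappa_0$ large enough that

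$$\max\{m,mE\}\le r^2,\qquad2r_0/r\le\kappa^{-1/4}\le1/4.$$

We also take $\kappa_0$ large enough to absorb the terms below that are exponentially small in $r^2$. Constants in $O(\cdot)$ are universal unless stated otherwise.

Let $\rho\in\mathcal W_{m,E,\kappa}$, and let $\psi$ be its leading eigenvector. The leading eigenvalue is at least $\operatorname{Tr}\rho^2$, so $\|\rho-|\psi\rangle\langle\psi|\|_1\le2\eta$.

For a trace-class operator $\tau$, put $q_\tau(z)=\langle\bar z|\tau|\bar z\rangle$, where $|\bar z\rangle$ is a normalized coherent state. Up to conjugating the outcome, $q_\tau/\pi^m$ is the heterodyne density of a state $\tau$. Write $p=q_\psi/\pi^m$.

The second moment of $q_\rho/\pi^m$ is $\operatorname{Tr}(\hat\nu\rho)+m\le2mE$. Since $\rho\ge\frac12|\psi\rangle\langle\psi|$, Markov's inequality gives

$$\int_{|z|>r_0}p\le\frac{4mE}{r_0^2}=\frac{\varepsilon^2}{128}.\tag{D1}$$

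### 1. A holomorphic logarithm

The Wigner inner product identity gives

$$q_\rho(z)=2^m\int W_\rho(\alpha)\,e^{-2|\bar z-\alpha|^2}d\alpha.\tag{D2}$$

Since $W_\rho\ge0$, integrating (D2) against $1$ and $|z|^2$ shows that $W_\rho$ is a probability density with second moment at most $mE$. By Jensen's inequality,

$$q_\rho(z)\ge e^{-4|z|^2-4mE}\ge\mu:=e^{-8r^2}\qquad\text{on }B_r.$$

Hence $q_\psi\ge\mu/2$ on $B_r$.

The Bargmann function of $\psi$ therefore equals $e^f$ on $B_r$, with $f$ holomorphic, and

$$\log q_\psi=2\operatorname{Re}f-|z|^2.$$

Choose the phase of $\psi$ so that $f(0)$ is real. Then $-5r^2\le f(0)\le0$, and $\operatorname{Re}f\le r^2/2$ on $B_r$.

Carathéodory's inequality states that a holomorphic function $\sum_kc_k\zeta^k$ on $|\zeta|<r$, with real part at most $A$, satisfies $|c_k|r^k\le2(A-\operatorname{Re}c_0)$ for $k\ge1$. Apply it on complex lines through the origin. The homogeneous Taylor terms of $f$ then obey

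$$|f_k(z)|\le11r^2(|z|/r)^k\qquad(k\ge1).\tag{D3}$$

In particular, $|f|=O(r^2)$ on $B_{r/2}$. By Cauchy's estimate, $\log p$ is $O(r)$-Lipschitz on $B_{2r_0}$.

### 2. Approximate log-concavity

By (D2), $e^{2|z|^2}q_\rho(z)$ is the Laplace transform of a positive measure, so it is log-convex. Thus $\partial_v^2\log q_\rho\ge-4$ along every real unit direction $v$.

The first two directional derivatives of a coherent state projector have trace norm $O(1)$. Indeed, up to a unitary they are the commutators $[J,|0\rangle\langle0|]$ and $[J,[J,|0\rangle\langle0|]]$, with $J=a_1^\dagger-a_1$. So $q_\psi$ and $q_\rho$ have bounded derivatives up to second order, and these derivatives differ by $O(\eta)$. On $B_r$ it follows that

$$\partial_v^2\log q_\psi\ge-4-O(\eta/\mu^3).$$

Since $f$ is holomorphic, $(\partial_v^2+\partial_{iv}^2)\log q_\psi=-4$. Applying the lower bound in the direction $iv$ gives

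$$\partial_v^2\log q_\psi\le O(e^{-16r^2}).$$

Hence $p$ is within a factor of two of a log-concave function on $B_r$.

We now use the isoperimetric inequality of Lovász and Simonovits [21] in its functional form. For a log-concave measure on a convex set of diameter $L$, and a real Lipschitz function $\phi$, there is a constant $\theta$ with $\int|\phi-\theta|\le L\int|\nabla\phi|$. Therefore

$$\min_\theta\int_{B_{r_0}}|\phi-\theta|\,p\le O(r)\int_{B_{r_0}}|\nabla\phi|\,p.\tag{D4}$$

### 3. Heterodyne data determine the state

Let $\rho'$ be another state in the class, with corresponding $\psi',f',p'$. Put

$$h=f'-f,\qquad\Delta=\int_{B_{2r_0}}|p-p'|.$$

On $B_{2r_0}$, we have $p'/p=e^{2\operatorname{Re}h}$ and $|h|=O(r^2)$. The inequality $|x|\le(1+|x|)|e^x-1|$ gives

$$\int_{B_{2r_0}}|\operatorname{Re}h|\,p=O(r^2\Delta).$$

The function $\operatorname{Re}h$ is harmonic in $2m$ real variables. Its gradient at $z$ is therefore bounded by $2m/s$ times the average of $|\operatorname{Re}h|$ over the sphere of radius $s$ about $z$. Take $s=1/r$ and $z\in B_{r_0}$. On that sphere, $p$ is within a constant factor of $p(z)$. The Cauchy–Riemann equations give $|\nabla\operatorname{Im}h|=|\nabla\operatorname{Re}h|$. Integrating over $z$, we obtain

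$$\int_{B_{r_0}}|\nabla\operatorname{Im}h|\,p=O(mr^3\Delta)=O(r^5\Delta).$$

By (D4), there is a real $\theta$ with $\int_{B_{r_0}}|\operatorname{Im}h-\theta|\,p=O(r^6\Delta)$.

Split the Bargmann integral for $\langle\psi|\psi'\rangle$ at radius $r_0$. The inner part is $\int_{B_{r_0}}e^hp$. By (D1) and Cauchy–Schwarz, the outer part has modulus at most $\varepsilon^2/128$. Also,

$$|e^{h-i\theta}-1|\le|e^{2\operatorname{Re}h}-1|+|\operatorname{Im}h-\theta|.$$

Using (D1) once more, we conclude that

$$|\langle\psi|\psi'\rangle|\ge1-\varepsilon^2/64-O(r^6\Delta).$$

Set $\Delta_0=c_2\varepsilon^2/r^6$ for a small universal $c_2>0$. If $\Delta\le\Delta_0$, the overlap is at least $1-\varepsilon^2/32$. In that case,

$$\|\rho-\rho'\|_2\le\varepsilon/\sqrt8+4\eta\le\varepsilon/2.\tag{D5}$$

### 4. The candidate set and the copy count

By (D3), truncating $f$ at degree $n$ changes it by $O(r^2\kappa^{-n/4})$ on $B_{2r_0}$. Since $\kappa\le m$, we have $r\le m$. So this error is at most $\Delta_0/400$ for some

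$$n=O_{E,\varepsilon}(\log m/\log\kappa).$$

The truncations lie in a real vector space of dimension at most $2(m+1)^n$, and have supremum $O(r^2)$ on $B_{2r_0}$. By the volume bound, they can be covered by at most $(O(r^2/\Delta_0))^{2(m+1)^n}$ balls of radius $\Delta_0/400$ in this norm. Choose one state for each ball that contains a truncation, and call the resulting set $\mathcal N$. Then

$$\log|\mathcal N|=O_{E,\varepsilon}\big((m+1)^n\log m\big).$$

Every $\rho$ in the class has some $\rho'\in\mathcal N$ with $|f-f'|\le\Delta_0/100$ on $B_{2r_0}$. For this pair $\Delta\le\Delta_0/40$. For any pair in the class,

$$\Delta-4\eta\le\|\mathsf P_\rho-\mathsf P_{\rho'}\|_1\le2\Delta+4\eta.$$

The minimum distance estimator [17] has the following guarantee. From $O(t^{-2}\log(2|\mathcal N|/\delta))$ samples, it returns $\hat\rho\in\mathcal N$ with

$$\|\mathsf P_{\hat\rho}-\mathsf P_\rho\|_1\le3\min_{\tau\in\mathcal N}\|\mathsf P_\tau-\mathsf P_\rho\|_1+t,$$

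except with probability $\delta/2$. Take $t=\Delta_0/4$. The pair $\rho,\hat\rho$ then satisfies

$$\Delta\le\frac{3\Delta_0}{20}+\frac{\Delta_0}4+16\eta\le\Delta_0.$$

By (D5), $\|\rho-\hat\rho\|_2\le\varepsilon/2$. The same holds for Bob. Except with probability $\delta$,

$$|\operatorname{Tr}(\rho\sigma)-\operatorname{Tr}(\hat\rho\hat\sigma)|\le\|\rho-\hat\rho\|_2+\|\sigma-\hat\sigma\|_2\le\varepsilon.$$

Finally, $\Delta_0^{-2}=O_\varepsilon(m^{12})$ and $\log m/\log\kappa\ge1$. The sample count is therefore at most $m^{C_1\log m/\log\kappa}\log(2/\delta)$. ∎

## Appendix E: Proof of Cor. 6

Part 1 follows from Thm. 5 and from Thm. 4 with $n=\lfloor c\log m/\log\kappa\rfloor$. Here $n\ge1$ because $\kappa\le m^c$. The energy condition in Eq. (4) holds for large $m$ because $n\le\log m$.

For the lower bound in part 2, apply Thm. 4 with $\kappa=2$ and

$$n=\big\lfloor\min\{\bar n/C,\ c\log m/\log2\}\big\rfloor=\Theta(\bar n).$$

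The classes with smaller $\kappa$, and $\mathcal C_{m,E}$ itself, contain $\mathcal W_{m,E,2}$.

For the upper bound, use the Haar protocol of Ref. [3] with a total photon cutoff, as in Ref. [6]. Let $P$ project onto at most $4\bar n/\varepsilon$ photons. Each state has weight at most $q=\varepsilon/4$ outside $P$. The truncation bound of Ref. [3], whose proof applies to any projector, gives

$$|\operatorname{Tr}(\rho\sigma)-\operatorname{Tr}(P\rho P\sigma)|\le2q=\varepsilon/2.$$

After adding two orthogonal overflow flags, the protocol of Ref. [2] estimates the truncated inner product to error $\varepsilon/2$ with $O_\varepsilon(\sqrt{\operatorname{rank}P})$ copies. Since $\operatorname{rank}P\le(m+1)^{4\bar n/\varepsilon}$, part 2 follows. For fixed $E$, the same argument has $\operatorname{rank}P\le2^{m+4mE/\varepsilon}$, which gives the upper bound in the third row of Table I. ∎

## References

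1. A. Elben *et al.*, Phys. Rev. Lett. **124**, 010504 (2020).
2. A. Anshu, Z. Landau, and Y. Liu, in *Proc. STOC 2022*, pp. 44–51.
3. K. Wang, *Cross-Platform Verification of Continuous-Variable Quantum Systems*, arXiv:2610.39912.
4. J. Tang, C. Zheng, Y. Miao, X. Yu, and Z. Zhang, arXiv:2610.40141.
5. Z. Li *et al.*, arXiv:2602.23501.
6. S. Senge, arXiv:2612.01141, Sec. 10.30.46.
7. A. Mari and J. Eisert, Phys. Rev. Lett. **109**, 230503 (2012).
8. V. Veitch, N. Wiebe, C. Ferrie, and J. Emerson, New J. Phys. **15**, 013037 (2013).
9. O. Fawzi, A. Oufkir, and R. Salzmann, PRX Quantum **7**, 010309 (2026).
10. M. Hinsche, M. Ioannou, S. Jerbi, L. Leone, J. Eisert, and J. Carrasco, PRX Quantum **6**, 030354 (2025).
11. R. L. Hudson, Rep. Math. Phys. **6**, 249 (1974); F. Soto and P. Claverie, J. Math. Phys. **24**, 97 (1983).
12. F. A. Mele *et al.*, Nature Physics **21**, 2002 (2025).
13. T. Bröcker and R. F. Werner, J. Math. Phys. **36**, 62 (1995); A. Mandilara, E. Karpov, and N. J. Cerf, Phys. Rev. A **79**, 062302 (2009).
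14. A. Arulandu, S. Chen, Z. Chen, J. Li, and E. Ma, arXiv:2610.06810.
15. D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans. Inf. Theory **48**, 580 (2002).
16. C. Houdré, V. Pérez-Abreu, and D. Surgailis, J. Fourier Anal. Appl. **4**, 651 (1998).
17. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation* (Springer, 2001), Ch. 6.
18. D. Gross, J. Math. Phys. **47**, 122107 (2006).
19. S. Aaronson, in *Proc. STOC 2018*, pp. 325–338.
20. D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chs. 4–5.
21. L. Lovász and M. Simonovits, Random Structures & Algorithms **4**, 359 (1993).
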